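\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=17cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\Law}{\mathcal L}
\newcommand{\I}{\mathcal I}
\newcommand{\Sig}{\widehat\Sigma_N}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\gd}{gd}

\begin{document}
\title{Distributional rigidity of the sample covariance matrix\\ at a single sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability bounds for covariance and precision matrix estimators say that a small contamination of the data has a small effect on the distribution of the estimator. We ask whether a contamination can have no effect at all. Fix one sample size $N\ge3$ and a data distribution that is determined by its moments. We prove that the distribution of the sample covariance matrix determines the data distribution up to translation and point reflection, unless the data are exactly Gaussian on a subspace of codimension at most two. For centrally symmetric data, two can be replaced by one, and this is best possible. In particular, samples of size three identify every bounded distribution that is not supported on a plane. We also derive a qualitative converse to distributional stability for the sparse precision matrix estimator with a small penalty.
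\end{abstract}

\section{Introduction}

Let $\xi^1,\dots,\xi^N$ be independent observations in $\R^n$ with distribution $P$ and average $\bar\xi$. Many statistical procedures use these data only through the sample covariance matrix $\Sig:=\frac1N\sum_{l=1}^N(\xi^l-\bar\xi)(\xi^l-\bar\xi)^\T$. Examples are the sample eigenvalues and the sparse precision matrix estimator
\[
 \widehat S_N:=\arg\min_{S\succ0}\big(\langle\Sig,S\rangle-\log\det S+\lambda\|S\|_1\big),\qquad\lambda>0,
\]
of \cite{BEA}. Write $\Law_P(\cdot)$ for the distribution of a statistic under $P$. Chen, Xu and Z\"ahle \cite{CXZ} showed that replacing $P$ by a ``contaminated'' distribution $Q$ leads to
\begin{equation}\label{eq:stab}
 \dd_{\rm K}\big(\Law_P(\Sig),\Law_Q(\Sig)\big)\le C\,\dd_2(P,Q),
\end{equation}
and they proved a similar bound for $\widehat S_N$. Here $\dd_{\rm K}$ is the Kantorovich metric, $\dd_2$ is the Fortet--Mourier metric of order two, and $C$ depends on the first absolute moments of $P$ and $Q$.

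In this paper, we ask when the left-hand side of \eqref{eq:stab} vanishes, that is, when
\begin{equation}\label{eq:same}
 \Law_P(\Sig)=\Law_Q(\Sig).
\end{equation}
Such a contamination is invisible. It cannot be detected from the covariance matrices of batches of size $N$, however many batches are recorded. There are trivial examples, because $\Sig$ is invariant under the maps $x\mapsto c\pm x$. We write $Q\simeq P$ if $Q$ is the image of $P$ under one of these maps.

For $N=2$ there are many other examples. Our main result, Theorem \ref{thm:main}, shows that the picture changes at $N=3$. Suppose that $P$ is determined by its moments and that \eqref{eq:same} holds for a single $N\ge3$. Then
\begin{equation}\label{eq:dich}
 Q\simeq P,\qquad\text{or $P$ and $Q$ are Gaussian on a common subspace of codimension at most two.}
\end{equation}
No assumption on $Q$ is needed. The dimension is arbitrary, although $\Sig$ has rank at most $N-1$. If $P$ is centrally symmetric, the codimension is at most one. Exceptions of codimension one exist for every $N$, arbitrarily close to every Gaussian distribution (Proposition \ref{prop:twin}).

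The closest earlier work concerns $n=1$ and a normal $P$. Kagan, Linnik and Rao \cite[p.\,466]{KLR} asked whether a $\chi^2$-distributed sample variance forces normality. Ruben proved that it does if $N=2$ or the data are symmetric \cite{Ru74}, and also if the property holds at two sample sizes \cite{Ru75}. Bondesson \cite{Bo} gave a simpler proof of the latter result by comparing moments. Golikova and Kruglov \cite{GK} treated infinitely divisible data. See \cite{EL} for this history and a free analogue. In several dimensions, the distribution of the distance between two observations is known to identify generic point configurations \cite{BK} and generic Gaussian mixtures \cite{BKW} within their respective families. Statement \eqref{eq:dich} differs from these results in that it allows a nonparametric $P$ and an arbitrary $Q$, and uses only one sample size. It is a multivariate phenomenon and says nothing when $n=1$.

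Like \cite{Ru75,Bo}, we start by comparing cumulants. In one dimension, each moment of $\Sig$ gives one equation, which can be solved formally for a new even cumulant. For matrices, equations are left over. The first of them has the form of the difference of the Gauss equations for two isometric hypersurfaces. We treat it by the linear algebra behind the Beez--Killing rigidity theorem \cite[Ch.\,VII]{KN} and by a theorem of Gordan and Noether \cite{GN}. This controls only the leading odd terms. The main work is to control cumulants of all orders, which we do with a Newton polyhedron argument.

The paper is organized as follows. Section \ref{sec:not} fixes notation. Section \ref{sec:id} turns \eqref{eq:same} into an identity for formal power series, which is analyzed in Section \ref{sec:alg}. The main results are in Section \ref{sec:main}, applications and counterexamples in Section \ref{sec:app}, and open questions in Section \ref{sec:con}. Proofs are collected in Appendix \ref{app:proofs} and use the lemmas of Appendix \ref{app:aux}.

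\section{Basic notation}\label{sec:not}

Unless stated otherwise, $N\ge3$ is fixed. We use $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_1$ for the entrywise $\ell_1$-norm. The metrics $\dd_{\rm K}$ and $\dd_2$ are the suprema of $|\int\psi\,dP-\int\psi\,dQ|$ over all $\psi$ for which $|\psi(x)-\psi(x')|$ is at most $\|x-x'\|$ and $\max\{1,\|x\|,\|x'\|\}\|x-x'\|$, respectively.

A distribution $P$ is \emph{Gaussian on} a subspace $V\subseteq\R^n$ if $z^\T\xi^1$ is normal or constant for each $z\in V$. We write $\gd(P)$ for the largest dimension of such a subspace. We call $P$ \emph{centrally symmetric} if it is invariant under some map $x\mapsto c-x$. If $P$ has moments of all orders, we define the formal power series
\[
 f_P(z):=\sum_{j\ge3}\frac{\kappa_j(z^\T\xi^1)}{j!},
\]
where $\kappa_j$ is the $j$-th cumulant. All series below are formal and real, and a \emph{form} is a homogeneous polynomial. For a series $\phi$ on $\R^n$, we set
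\[
 [\phi](z_1,\dots,z_N):=\phi(z_1)+\dots+\phi(z_N).
\]
For symmetric matrices $B,C$, viewed as bilinear forms, we set
\[
 (B\wedge C)(\zeta,\eta):=B(\zeta,\zeta)C(\eta,\eta)-2B(\zeta,\eta)C(\zeta,\eta)+B(\eta,\eta)C(\zeta,\zeta).
\]

Let $\rho:=-1/(N-1)$, and let $\rho_{lm}$ be $1$ for $l=m$ and $\rho$ otherwise. An \emph{array} with parameter $A\succeq0$ is a centered Gaussian family $Z=(Z_1,\dots,Z_N)$ with $\E[Z_lZ_m^\T]=\rho_{lm}A$. It is exchangeable and satisfies $\sum_lZ_l=0$. The scalar array with $A=1$ is denoted by $G$, and $M(p,q):=\E[G_1^pG_2^q]$. Since $\rho<0$, Wick's formula gives
\begin{equation}\label{eq:sign}
 M(p,q)>0\ \text{ if $p,q$ are even},\qquad M(p,q)<0\ \text{ if $p,q$ are odd}.
\end{equation}

\section{A cumulant identity for invisible contaminations}\label{sec:id}

A series in $(z_1,\dots,z_N)$ is called \emph{null} if each of its homogeneous components has expectation zero under every array.

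\begin{lemma}\label{lem:null}
\begin{itemize}
\item[\rm(a)] A null series stays null under a linear substitution $z_l=Bz_l'$. In particular, its terms of any given total degree in each of the $n$ coordinates form a null polynomial.
\item[\rm(b)] A null series stays null when multiplied by $[q]$, where $q$ is a quadratic form. If $N=3$, then $q$ may also be a quartic form.
\item[\rm(c)] If $\phi$ is even and $[\phi]$ is null, then $\phi=0$.
\end{itemize}
\end{lemma}

Let $g,h$ be even series and $d,s$ be odd series, all without terms of degree less than three. If $N=3$, we also require that $g$ has no terms of degree four. We call $(g,h,d,s)$ a \emph{solution} if
\begin{equation}\label{eq:id}
 e^{[g]}\big(\sinh[h]\cosh[d]\cosh[s]+\cosh[h]\sinh[d]\sinh[s]\big)\quad\text{is null}.
\end{equation}
By Lemma \ref{lem:null}(a), the restriction of a solution to a subspace is again a solution.

\begin{proposition}\label{prop:id}
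Let $P$ have moments of all orders and let \eqref{eq:same} hold. Then $Q$ has moments of all orders and the same covariance matrix as $P$. Define even series $g,h$ and odd series $d,s$ by
\[
 f_P=g+h+s+d,\qquad f_Q=g-h+s-d,
\]
and then, if $N=3$, delete the quartic part of $g$. The resulting quadruple is a solution.
\end{proposition}

\section{Algebraic problem underlying the identity}\label{sec:alg}

In Sections \ref{sec:lead} and \ref{sec:trans}, we fix a solution with $d\ne0$ and $s\neq0$. Let $d_0$ and $s_0$ be the nonzero homogeneous components of $d$ and $s$ of lowest degree. Their degrees $a$ and $b$ are odd and at least three.

\subsection{The leading terms}\label{sec:lead}

\begin{proposition}\label{prop:lead}
We have $\nabla^2d_0\wedge\nabla^2s_0=0$. Moreover, there are linear coordinates $z=(x,y)$ in which one of the following holds:
\begin{itemize}
\item[\rm(I)] $x\in\R^2$, both $d_0$ and $s_0$ depend only on $x$, and one of their Hessians has rank two at generic points;
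\item[\rm(II)] $x\in\R$, $d_0=c_1x^a$ and $s_0=c_2x^b$.
\end{itemize}
\end{proposition}

\subsection{The transversal terms}\label{sec:trans}

We now examine the dependence on $y$. An \emph{index} is a pair $\nu=(i,k)$, where $i\in\mathbb Z$ and $k$ is a multi-index for $y$. Decompose each of the four series into terms
\[
 d_\nu=D_\nu(x)y^k,\qquad s_\nu=S_\nu(x)y^k,\qquad h_\nu=H_\nu(x)y^k,\qquad g_\nu=\gamma_\nu(x)y^k,
\]
where $D_\nu,S_\nu,H_\nu,\gamma_\nu$ are forms of degrees $a-i$, $b-i$, $a+b-i$ and $-i$. A form of negative degree is zero. Set
\[
 \I:=\big\{\nu=(i,k):\ i\ge0,\ k\ne0,\ (d_\nu,s_\nu,g_\nu)\ne(0,0,0)\big\}.
\]
By parity and the choice of $d_0,s_0$, every $(i,k)\in\I$ satisfies
\begin{equation}\label{eq:index}
 0\le i\le\max\{a,b\},\qquad |k|\ge i+2,\qquad |k|\equiv i\pmod 2 .
\end{equation}

Suppose that $\I\ne\emptyset$, and let $w$ be a vector of positive weights for the coordinates of $y$. The \emph{excess} of an index is $w^\T k-i$. Let $\omega(w)$ be the least excess in $\I$, and let $\I_w$ be the set of elements of $\I$ attaining it. By \eqref{eq:index}, only finitely many elements of $\I$ have excess below a given bound, locally uniformly in $w$. Thus $\I_w$ is finite and $\omega$ is continuous. We call $w$ \emph{admissible} if $0<\omega(w)<1/2$. Every value in $(0,1/2)$ is attained by $\omega$ at some $w=(t,\dots,t)$.

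The next two propositions come from the terms of \eqref{eq:id} with excess $\omega(w)$ and $2\omega(w)$.

\begin{proposition}\label{prop:first}
Let $w$ be admissible and $\nu=(i,k)\in\I_w$. Then $D_\nu\ne0$, $S_\nu\neq0$, and
\begin{equation}\label{eq:first}
 c\,D_\nu\nabla^2s_0+c'\,S_\nu\nabla^2d_0=0
\end{equation}
for constants $c,c'>0$ that depend only on $a,b,i,N$.
\end{proposition}

In case (II), write $D_\nu=c_1\delta_\nu x^{a-i}$ and $S_\nu=c_2\sigma_\nu x^{b-i}$. Then \eqref{eq:first} says that
\begin{equation}\label{eq:opp}
 \sigma_\nu=-\theta_i\delta_\nu\ne0\quad\text{for all }\nu=(i,k)\in\I_w,\qquad\text{where }\theta_i>0.
\end{equation}

\begin{proposition}\label{prop:second}
In case {\rm(II)}, let $w$ be admissible.
\begin{itemize}
\item[\rm(a)] If all elements of $\I_w$ have the same $i$ and the same $|k|$, then $\sum_{\nu\in\I_w}\delta_\nu y^k$ is a multiple of a power of a linear form.
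\item[\rm(b)] Let $y\in\R^2$. Suppose that $\I_w$ contains $\nu_1=(i_1,m_1,0)$ and $\nu_2=(i_2,0,m_2)$ and lies on the segment between them. Then $m_1=m_2$ and $i_1=i_2$.
\end{itemize}
\end{proposition}

\subsection{Vanishing on a large subspace}

Together, these propositions give the algebraic form of our main result.

\begin{theorem}\label{thm:alg}
Let $(g,h,d,s)$ be a solution. If $d=0$ or $s=0$, then $h=0$. Otherwise, all four series vanish on a common subspace of codimension at most two, and of codimension at most one if $s=-d$.
\end{theorem}

\section{Distributional rigidity of $\Sig$ and converse stability of $\widehat S_N$}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $P$ and $Q$ be probability measures on $\R^n$, where $P$ has moments of all orders. Suppose that $\Law_P(\Sig)=\Law_Q(\Sig)$ for one $N\ge3$. Then at least one of the following holds:
\begin{itemize}
\item[\rm(i)] some $Q'\simeq Q$ has the same moments of all orders as $P$;
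\item[\rm(ii)] $P$ and $Q$ are Gaussian on a common subspace of codimension at most two.
\end{itemize}
If $P$ is centrally symmetric, then ``two'' can be replaced by ``one''.
\end{theorem}

Recall that $P$ is determined by its moments if, for instance, $\int e^{c\|x\|}P(dx)<\infty$ for some $c>0$. The following consequence is immediate.

\begin{corollary}\label{cor:rigid}
Let $P$ be determined by its moments. Assume that $\gd(P)\le n-3$, or that $P$ is centrally symmetric and $\gd(P)\le n-2$. Then, for every $N\ge3$ and every probability measure $Q$,
\[
 \Law_P(\Sig)=\Law_Q(\Sig)\quad\Longleftrightarrow\quad Q\simeq P .
\]
\end{corollary}

Rigidity also gives a converse to \eqref{eq:stab}: a contamination with a small effect must itself be small, up to the trivial invariance. This extends to the sparse estimator when the penalty is small.

\begin{theorem}\label{thm:conv}
Fix $N\ge3$ and $c,C>0$, and let $\mathscr K$ be the set of all $Q$ with $\int e^{c\|x\|}Q(dx)\le C$. Let $P$ be as in Corollary \ref{cor:rigid}. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all $Q\in\mathscr K$ and $\lambda\in(0,\delta]$, each of the conditions
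\[
 \dd_{\rm K}\big(\Law_P(\Sig),\Law_Q(\Sig)\big)\le\delta,\qquad
 \dd_{\rm K}\big(\Law_P(\widehat S_N),\Law_Q(\widehat S_N)\big)\le\delta
\]
implies that $\dd_2(P',Q)\le\varepsilon$ for some $P'\simeq P$.
\end{theorem}

\section{Applications and counterexamples}\label{sec:app}

\subsection{Bounded and discrete data}

A bounded or discrete random variable can be normal only if it is constant. For such data, $n-\gd(P)$ is therefore the affine dimension of the support. Corollary \ref{cor:rigid} applies to every bounded distribution, and every discrete distribution with an exponential moment, that is not supported on an affine plane. Under central symmetry, it is enough that the support is not contained in a line.

\subsection{Gaussian and contaminated Gaussian data}

Let $P=(1-\varepsilon){\rm N}_{\mu,\Sigma}+\varepsilon{\rm N}_{\mu,\Sigma+\Sigma'}$ with $0<\varepsilon<1$ and $\Sigma'\succeq0$. This distribution is centrally symmetric, and $\kappa_4(z^\T\xi^1)=3\varepsilon(1-\varepsilon)(z^\T\Sigma'z)^2$. Hence $\gd(P)=n-\operatorname{rank}\Sigma'$, and Corollary \ref{cor:rigid} applies whenever $\operatorname{rank}\Sigma'\ge2$.

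If $P$ itself is Gaussian, Theorem \ref{thm:main} shows that data with a Wishart sample covariance matrix, at one sample size $N\ge3$, are Gaussian on a hyperplane.

\subsection{Necessity of the assumptions}\label{sec:nec}

The exceptional case in Theorem \ref{thm:main} does occur, so the codimension in the symmetric case is optimal.

\begin{proposition}\label{prop:twin}
Let $n\ge1$, $N\ge3$, $\Sigma\succ0$ and $\varepsilon\in(0,1)$. There are probability measures $P,Q\ge(1-\varepsilon){\rm N}_{0,\Sigma}$ with an exponential moment that satisfy \eqref{eq:same}, such that $P$ is centrally symmetric and $Q$ is not.
\end{proposition}

For this pair, the sample eigenvalues, the estimator $\widehat S_N$ and the graph it selects have the same distributions under $P$ and $Q$, for every $\lambda$.

The condition $N\ge3$ is needed as well. Let $U,V$ be independent bounded vectors with densities, neither of them centrally symmetric. The distributions of $U+V$ and $U-V$ are inequivalent, but they give the same distribution of $\xi^1-\xi^2$ and hence of $\widehat\Sigma_2$.

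Moment determinacy cannot be dropped from Corollary \ref{cor:rigid}. This follows from a standard device in the theory of higher-order correlations, see \cite{JK}. Take a Schwartz density $p$ whose Fourier transform is supported in the unit ball, and a vector $v$ with $\|v\|>N$. The densities $p(x)(1+\cos(v^\T x+\vartheta))$, $0\le\vartheta<2\pi$, have $\gd=0$ and a common mean, so each equivalence class contains at most two of them. Their characteristic functions $\varphi_\vartheta$ are supported in the unit balls around $0$ and $\pm v$. If $\sum_lz_l=0$ and $\prod_l\varphi_\vartheta(z_l)\neq0$, then the balls around $v$ and $-v$ are used equally often, and $\vartheta$ cancels. Thus the joint distribution of the residuals $\xi^l-\bar\xi$ does not depend on $\vartheta$.

\section{Concluding remarks}\label{sec:con}

We have shown that, under moment determinacy, a nontrivial contamination can be invisible in $\Law_P(\Sig)$ only if the data are Gaussian in all but at most two directions.

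Several questions remain open. We do not know whether an asymmetric $P$ with $\gd(P)=n-2$ can be exceptional; this includes most bivariate distributions. The issue is separate from the codimension of the \emph{common} subspace in Theorem \ref{thm:main}. Any non-normal solution of the scalar $\chi^2$ problem, placed in two different coordinates of a standard normal vector, would give a pair for which that codimension is exactly two. We also have no explicit modulus in Theorem \ref{thm:conv}, and no exact identification from $\Law_P(\widehat S_N)$ at one fixed $\lambda>0$.

\appendix

\section{Auxiliary results}\label{app:aux}

\subsection{A Gauss equation for arrays}

\begin{lemma}\label{lem:gauss}
Let $\chi$ be a polynomial, and let $\phi_j,\psi_j$ be finitely many forms of degrees $p_j,q_j\ge2$. If $\E[\chi(Z_1)+\sum_j\phi_j(Z_1)\psi_j(Z_2)]=0$ for all arrays, then
\[
 \sum_jM(p_j-2,q_j-2)\,\nabla^2\phi_j(z)\wedge\nabla^2\psi_j(z)=0\qquad\text{for all }z.
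\]
\end{lemma}

\begin{proof}
For a polynomial $F(z_1,z_2)$ we have $\E F(Z_1,Z_2)=(e^{\langle A,\mathcal D\rangle/2}F)(0)$, where
\[
 \mathcal D:=\nabla_1\nabla_1^\T+\nabla_2\nabla_2^\T+\rho\,(\nabla_1\nabla_2^\T+\nabla_2\nabla_1^\T).
\]
Suppose this expectation vanishes for all $A$. Differentiating in $A$ shows that it still vanishes after any product of entries of $\mathcal D$ is applied to $F$. We apply
\[
 \mathcal D(\zeta,\zeta)\mathcal D(\eta,\eta)-\mathcal D(\zeta,\eta)^2
 =(1-\rho^2)\big((\zeta^\T\nabla_1)(\eta^\T\nabla_2)-(\eta^\T\nabla_1)(\zeta^\T\nabla_2)\big)^2.
\]
This operator annihilates $\chi(z_1)$, and $\rho^2<1$ because $N\ge3$. Hence $\sum_j\E[\nabla^2\phi_j(Z_1)\wedge\nabla^2\psi_j(Z_2)]=0$. Now take $Z_l=G_lz$.
\end{proof}

By exchangeability, the lemma applies whenever $[\chi]+\sum_j[\phi_j][\psi_j]$ is null, since the diagonal terms of the products can be absorbed into $\chi$.

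\subsection{Hessians of small rank}

\begin{lemma}\label{lem:rank}
Let $B,C$ be nonzero symmetric matrices with $B\wedge C=0$. Then $\operatorname{rank}B\le2$. If $\operatorname{rank}B=2$, then $\ker B\subseteq\ker C$. The matrices are proportional if and only if both have rank one.
\end{lemma}

\begin{proof}
Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $B$ with eigenvalues $b_1,b_2,\dots$, the nonzero ones first. If $b_j\ne0$, then $(B\wedge C)(e_j,\cdot)=0$ gives
\[
 C=-(C_{jj}/b_j)B\quad\text{on }e_j^\perp.
\]
If $b_1b_2b_3\ne0$, the three numbers $C_{jj}/b_j$, $j\le3$, have pairwise sums zero and so vanish. Then $C$ vanishes on three coordinate hyperplanes, which forces $C=0$. If $B$ has rank two, the cases $j=1,2$ give $Ce_l=0$ for $l\ge3$. If $B$ and $C$ have rank one, then $C$ vanishes on $e_1^\perp$ and is a multiple of $B$. The converse follows from $(B\wedge B)(e_1,e_2)=2b_1b_2$.
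\end{proof}

Call a form \emph{full} if its partial derivatives are linearly independent. The Gordan--Noether theorem \cite{GN,Lo} states that a full form of degree at least two in at most four variables has a Hessian determinant that is not identically zero. We need the following known consequence.

\begin{lemma}\label{lem:GN}
Let $j\in\{1,2\}$. A form $\phi$ of degree at least two whose Hessian has rank at most $j$ everywhere is a polynomial in $j$ linear forms.
\end{lemma}

\begin{proof}
Otherwise, after removing redundant variables, $\phi$ is full on $\R^m$ with $m>j$. We claim that its restriction to some hyperplane is full. If not, then for every linear form $\ell\ne0$ there is a $v\ne0$ such that $\ell(v)=0$ and $\ell$ divides $\partial_v\phi$. Each $v$ serves only finitely many $\ell$ up to scaling, so the semialgebraic set of these $v$ has dimension $m$. By Euler's identity $\phi(v)=0$ on this set, which is impossible. Repeating the restriction as needed, we obtain a full form in $j+1$ variables with vanishing Hessian determinant. This contradicts the Gordan--Noether theorem.
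\end{proof}

\subsection{A nonvanishing moment}

\begin{lemma}\label{lem:moment}
Let $a,b\ge3$ be odd, $c\in\R$, and $F:=c[x^{a+b}]+[x^a][x^b]$ with scalar $x$. Then $\E[G_1^jF(G)]\ne0$ for some $j\in\{0,2,4\}$ if $N\ge4$, and for some $j\in\{0,2,4,6\}$ if $N=3$.
\end{lemma}

\begin{proof}
Suppose that all these moments vanish. Set $L_l:=\sum_m\rho_{lm}\partial_m$ and $\Lambda:=\sum_{l,m}\rho_{lm}\partial_l\partial_m$. Gaussian integration by parts gives $\E[(L_l^jF)(G)]=\E[{\rm He}_j(G_l)F(G)]=0$ for the listed $j$, where ${\rm He}_j$ is the Hermite polynomial. It also gives $\E[(\Lambda\phi)(G)]=(\deg\phi)\,\E\phi(G)$ for every form $\phi$. Hence $\Lambda^2F$ and $\Lambda^3F$ have mean zero.

On functions of $(x_1,x_2)$ we have $L_1=\partial_1+\rho\partial_2$, $L_2=\partial_2+\rho\partial_1$, and $L_l=\rho(\partial_1+\partial_2)$ for $l\ge3$. Using $(N-2)\rho^4=-\rho^3-\rho^4$, we find on such functions that
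\begin{align*}
 \sum_lL_l^4-(1-\rho^3)\Lambda^2&=-2(1+2\rho)(1+\rho)(1-\rho)^3\,\partial_1^2\partial_2^2,\\
 \sum_lL_l^6-\tfrac{33}{32}\Lambda^3&=-\tfrac{81}{64}\,\partial_1^2\partial_2^2(\partial_1-\partial_2)^2\qquad\text{if }N=3.
\end{align*}
Both operators on the left are symmetric in the $N$ variables and annihilate functions of one variable. Apply them to $F$ and take expectations. With $p=a-2$ and $q=b-2$, the first gives $M(p,q)=0$ if $N\ge4$. For $N=3$, the second gives
\[
 p(p-1)M(p-2,q)-2pq\,M(p-1,q-1)+q(q-1)M(p,q-2)=0,
\]
where terms with a zero coefficient are omitted. Both conclusions contradict \eqref{eq:sign}.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:null}}

(a) A linear image of an array is an array. For the second statement, scale the coordinates separately.

(b) For $A\succ0$, the density of the array on $\{\sum_lz_l=0\}$ is proportional to $\exp(-\frac{N-1}{2N}[z^\T A^{-1}z])$. Differentiate the vanishing integral in $A^{-1}$, and extend to singular $A$ by continuity. For $N=3$, we have $[\ell^4]=\frac12[\ell^2]^2$ on this subspace for every linear form $\ell$, and the powers $\ell^4$ span the quartic forms.

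(c) Take $Z_l=G_lz$ in each homogeneous component.\qed

\subsection{Proof of Proposition \ref{prop:id}}

Since $\|\xi^1-\xi^2\|^2\le2N\operatorname{tr}\Sig$, Fubini's theorem shows that $Q$ has all moments. Taking the mean of $\Sig$ shows that $P$ and $Q$ have the same covariance matrix $\Sigma$. We may assume that both are centered.

The component of degree $j$ of $\exp[\frac12z^\T\Sigma z+f_P]$ is $\E_P(\sum_lz_l^\T\xi^l)^j/j!$. Insert an independent array. Given the sample, $\sum_lZ_l^\T\xi^l$ is centered normal with variance $\frac{N^2}{N-1}\langle A,\Sig\rangle$. Therefore \eqref{eq:same} implies that
\[
 \exp[\tfrac12z^\T\Sigma z]\,\big(e^{[f_P]}-e^{[f_Q]}\big)
\]
is null. The first factor can be removed by Lemma \ref{lem:null}(b). The even part of the second factor is twice the series in \eqref{eq:id}. If $N=3$, Lemma \ref{lem:null}(b) also allows us to remove the quartic part of $g$.\qed

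\subsection{A reduction, and proof of Proposition \ref{prop:lead}}\label{sec:red}

Give the coordinates positive weights, and define the \emph{order} of a series as the least weight of its monomials, with $\operatorname{ord}0=\infty$. Every solution satisfies
\begin{equation}\label{eq:ord}
 \operatorname{ord}h\ge\operatorname{ord}d+\operatorname{ord}s .
\end{equation}
Otherwise, the part of \eqref{eq:id} of lowest weight would be $[\phi]$, where $\phi\neq0$ is the part of $h$ of lowest weight. This contradicts Lemma \ref{lem:null}(a) and (c). Now set
\[
 \Phi:=[h]+[d][s],\qquad\Psi:=e^{[g]}\Phi .
\]
If $\operatorname{ord}d=a$ and $\operatorname{ord}s=b$, then $\Psi$ differs from the series in \eqref{eq:id} only in weights at least $a+b+6$. In particular,
\begin{equation}\label{eq:red}
 \text{the part of $\Psi$ of weight less than $a+b+1$ is null.}
\end{equation}

With all weights equal to one, \eqref{eq:red}, Lemma \ref{lem:gauss} and \eqref{eq:sign} give $\nabla^2d_0\wedge\nabla^2s_0=0$. At generic points both Hessians are nonzero, so they have rank at most two by Lemma \ref{lem:rank}.

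Suppose that one of them has generic rank two. By Lemma \ref{lem:GN}, the corresponding form depends only on two coordinates $x$. By the kernel inclusion in Lemma \ref{lem:rank}, each $y$-derivative of the other form is constant, and hence zero. This is case (I).

If both have generic rank one, then both forms are multiples of powers of linear forms by Lemma \ref{lem:GN}. These linear forms are proportional by Lemma \ref{lem:rank}. This is case (II).\qed

\subsection{Proof of Proposition \ref{prop:first}}\label{sec:pfirst}

Give $x$ weight one and $y$ the weights $w$, and write $\omega=\omega(w)$. Indices with $i<0$ have excess at least one. Hence every term of $d,s,g$ other than $d_0,s_0$ has excess at least $\omega$, and \eqref{eq:red} applies.

Let $\Phi_\nu$ and $\Psi_\nu$ be the components of total $x$-degree $a+b-i$ and total $y$-multidegree $k$. Index the components of $e^{[g]}$ like those of $g$, so that indices add in the product $e^{[g]}\Phi$. Every $\Psi_\nu$ of excess less than one is null. In particular, $\Phi_0=\Psi_0$ is null.

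By \eqref{eq:ord}, $h$ has no terms of negative excess. If $\nu\notin\I_w\cup\{0\}$ has excess at most $\omega$, then $\Psi_\nu=[h_\nu]$, so that $h_\nu=0$ and $\Phi_\nu=0$. For $\nu\in\I_w$, we have
\begin{equation}\label{eq:p}
 \Psi_\nu=\Phi_\nu+[g_\nu]\Phi_0=\sum_ly_l^kp_l,\qquad
 p_l:=H_\nu(x_l)+D_\nu(x_l)[s_0]+S_\nu(x_l)[d_0]+\gamma_\nu\Phi_0 .
\end{equation}
Here $\gamma_\nu$ is a constant, which is zero unless $i=0$.

Let $X$ be an array in the $x$-space, independent of $G$, and let $\ell$ be a linear form. In \eqref{eq:p}, put $x_l=X_l$ and set every coordinate of $y_l$ equal to $G_l+\tau\ell(X_l)$. Taking expectations and comparing powers of $\tau$ gives
\begin{equation}\label{eq:mom}
 \E[\ell(X_1)^jp_1(X)]=0\qquad\text{for }0\le j\le|k|,\quad j\equiv|k|\pmod2.
\end{equation}

Choose $j\in\{2,3\}$ with $j\equiv i\pmod 2$. By \eqref{eq:index}, both $j$ and $j-2$ are allowed in \eqref{eq:mom}. Let $t$ be a new scalar variable. Every array in the $(x,t)$-space can be represented as $(X_l,\ell(X_l)+\beta G_l)$ with $\beta\in\R$. Thus \eqref{eq:mom} shows that $\sum_lt_l^jp_l$ is null. If $\gamma_\nu\ne0$, then $j=2$, and $[t^2]\Phi_0$ is null by Lemma \ref{lem:null}(b). So, in all cases,
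\[
 [t^jH_\nu]+[t^jD_\nu][s_0]+[d_0][t^jS_\nu]\quad\text{is null}.
\]
Apply Lemma \ref{lem:gauss}, with $\zeta$ in the $x$-space and $\eta$ the unit vector of $t$. This yields
\[
 M(a-i+j-2,b-2)\,D_\nu\nabla^2s_0+M(a-2,b-i+j-2)\,S_\nu\nabla^2d_0=0,
\]
where a term is absent if $D_\nu$ or $S_\nu$ has negative degree. All arguments of $M$ are odd, so \eqref{eq:sign} gives \eqref{eq:first}. In particular, $D_\nu$ and $S_\nu$ are both zero or both nonzero.

Suppose that both are zero. Then $\gamma_\nu\ne0$ and $i=0$. Also $|k|\ge4$, and $|k|\ge6$ if $N=3$. The case $j=0$ of \eqref{eq:mom} shows that $[H_\nu]$ is null, so $H_\nu=0$ and $p_1=\gamma_\nu\Phi_0$. Now take $X_l=G_lx_*$, where $d_0(x_*)s_0(x_*)\ne0$, and choose $\ell$ with $\ell(x_*)=1$. Then \eqref{eq:mom} contradicts Lemma \ref{lem:moment}.\qed

\subsection{Proof of Proposition \ref{prop:second}}

We keep the notation of Section \ref{sec:pfirst}.

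\emph{Step 1: eliminating $g$.} Let $\mu$ be an index of excess $2\omega<1$. Then the polynomial
\begin{equation}\label{eq:mu}
 \Psi_\mu=[h_\mu]+[d_\mu][s_0]+[d_0][s_\mu]
 +\sum_{\nu+\nu'=\mu}\big([d_\nu][s_{\nu'}]+[g_\nu]\Phi_{\nu'}\big)+(e^{[g]})_\mu\Phi_0
\end{equation}
is null, where $\nu,\nu'$ range over $\I_w$. The factors coming from $g$ depend only on the $y$-variables, because their excess is less than one.

Let $\ell$ be a linear form in $y$. For $\sum_ly_l=0$, we substitute $x_l=G_l+\tau\ell(y_l)$ in \eqref{eq:mu} and average over $G$. Each coefficient of the resulting polynomial in $\tau$ is null as a polynomial in $(y_1,\dots,y_N)$. We compute modulo $\tau^2$.

Suppose that a polynomial $p(x_1,\dots,x_N)$ is symmetric in the variables other than $x_l$. Then
\begin{equation}\label{eq:shift}
 \E\,p\big((G_m+\tau\ell(y_m))_{m}\big)=\E p(G)+\tau\ell(y_l)\,\E[G_lp(G)]+O(\tau^2).
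\end{equation}
Indeed, let $\alpha=\E\partial_lp(G)$ and $\beta=\E\partial_mp(G)$ for $m\ne l$. The coefficient of $\tau$ is $(\alpha-\beta)\ell(y_l)$, and integration by parts gives $\E[G_lp(G)]=\alpha-\beta$.

For $p=\Phi_0$, both expectations on the right of \eqref{eq:shift} vanish, since $\Phi_0$ is null and even. They also vanish for the polynomials $p_l$ in \eqref{eq:p}, one by \eqref{eq:mom} and the other by parity. Hence the averages of $\Phi_0$ and of all $\Phi_{\nu'}$ are $O(\tau^2)$, and every term of \eqref{eq:mu} involving $g$ disappears.

By \eqref{eq:shift}, the first three terms of \eqref{eq:mu} contribute only expressions of the form $[\chi]$. So do the diagonal terms of $[d_\nu][s_{\nu'}]$. We conclude that Lemma \ref{lem:gauss} applies, in the $y$-space, to the coefficients of $\tau^0$ and $\tau^1$ in
\begin{equation}\label{eq:two}
 \sum_{\nu+\nu'=\mu}\delta_\nu\sigma_{\nu'}\,
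 \E\big[(G_1+\tau\ell(y_1))^{a-i}(G_2+\tau\ell(y_2))^{b-i'}\big]\,y_1^ky_2^{k'},
\end{equation}
where $\nu=(i,k)$ and $\nu'=(i',k')$.

\emph{Step 2: proof of (a).} Let $\phi:=\sum_{\nu\in\I_w}\delta_\nu y^k$. Take the coefficient of $\tau^0$ in \eqref{eq:two}, sum over $\mu$, and use \eqref{eq:opp}. Lemma \ref{lem:gauss} gives
\[
 \theta_i\,M(a-i,b-i)\,M(|k|-2,|k|-2)\,\nabla^2\phi\wedge\nabla^2\phi=0 .
\]
The constants are nonzero by \eqref{eq:sign}. The claim follows from Lemmas \ref{lem:rank} and \ref{lem:GN}.

\emph{Step 3: proof of (b).} Write $y=(u,v)$. Let $\nu=(i,k_1,k_2)$ be the element of $\I_w\setminus\{\nu_1\}$ nearest to $\nu_1$, so that $k_2\geq1$. For $\mu=\nu_1+\nu$, the sum \eqref{eq:two} has exactly two terms. Their coefficients $\delta_{\nu_1}\sigma_\nu$ and $\delta_\nu\sigma_{\nu_1}$ are nonzero and have the same sign, by \eqref{eq:opp}.

Choose $\ell(y)=u$. Take the coefficient of $\tau^0$ if $i_1+i$ is even, and that of $\tau^1$ otherwise. Up to the common sign, this coefficient is a nonempty sum of positive multiples of terms
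\[
 M(p,q)\,\phi(y_1)\psi(y_2),\qquad p\equiv q\pmod 2,
\]
where $\phi,\psi$ are monomials of degree at least two, and $p+\deg\phi$ and $q+\deg\psi$ are odd. In each term, one monomial is a power of $u$ and the other has degree $k_2$ in $v$.

By \eqref{eq:sign}, every product $M(p,q)M(\deg\phi-2,\deg\psi-2)$ is negative. At $y=(1,1)$, the value of $\nabla^2\phi\wedge\nabla^2\psi$ on the two coordinate vectors is a positive multiple of $k_2(k_2-1)$. There can thus be no cancellation in Lemma \ref{lem:gauss}, and $k_2=1$.

It follows that $\nu-\nu_1=(\nu_2-\nu_1)/m_2$ is an integer vector. So $m_2$ divides $m_1$ and $i_1-i_2$. Exchanging the roles of $u$ and $v$ shows that $m_1$ divides $m_2$. Hence $m_1=m_2$. Since $0\le i_1,i_2<m_1$ by \eqref{eq:index}, we also have $i_1=i_2$.\qed

\subsection{Proof of Theorem \ref{thm:alg}}

The first assertion follows from \eqref{eq:ord}. Applied to restrictions, it shows that $h$ vanishes on every subspace on which $d$ does. So assume that $d,s\ne0$. It suffices to find a subspace on which $d,s,g$ vanish.

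Every monomial of these three series that does not involve $x$ has its index in $\I$. If $\I=\emptyset$, we may therefore take the subspace $\{x=0\}$.

In case (I), the set $\I$ is indeed empty. Otherwise, Proposition \ref{prop:first} would make $\nabla^2d_0$ and $\nabla^2s_0$ proportional at generic points, and both would have rank one by Lemma \ref{lem:rank}.

If $s=-d$, then Lemma \ref{lem:rank} puts us in case (II). Here $\sigma_\nu=\delta_\nu$, which is incompatible with \eqref{eq:opp}. So $\I$ is again empty, and $\{x=0\}$ has codimension one.

It remains to treat case (II) with $\I\ne\emptyset$. Choose $w=(t,\dots,t)$ such that $\omega:=\omega(w)\in(0,1/2)$ is irrational. Then $t$ is irrational, so the equation $t|k|-i=\omega$ determines $i$ and $|k|$. By Proposition \ref{prop:second}(a), we can change the $y$-coordinates linearly so that $\sum_{\nu\in\I_w}\delta_\nu y^k$ is a multiple of $u^{m_1}$, where $u$ is the first coordinate. This change preserves the weights. By \eqref{eq:opp}, the set $\I_w$ now consists of a single index $\nu_1$.

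We claim that every index in $\I$ has positive degree in $u$. The subspace $\{x=0,\ u=0\}$ then has the required property.

Suppose that the claim fails. By restricting to a suitable three-dimensional subspace, we may assume that $y=(u,v)$, that $\nu_1=(i_1,m_1,0)$, and that $\I$ contains an index $(i,0,m)$. Keep the weight of $u$ equal to $t$ and lower the weight of $v$. The excess of $(i,0,m)$ eventually drops below $\omega$. So there is a largest $t'\in(0,t)$ for which a second index has excess $\omega$. The weight $w'=(t,t')$ is admissible, and $\I_{w'}$ consists of $\nu_1$ and at least one further index. All further indices have positive degree in $v$.

The set $\I_{w'}$ lies in the plane $i=w'^\T k-\omega$. Each vertex of its convex hull is therefore the only element of $\I_{w''}$ for some admissible $w''$ near $w'$. By Proposition \ref{prop:second}(a), its monomial $y^k$ is a power of $u$ or of $v$. Thus every vertex other than $\nu_1$ has the form $(i_2,0,m_2)$, with $t'm_2-i_2=\omega$. As $\omega$ is irrational, there is only one such vertex.

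Proposition \ref{prop:second}(b) now gives $m_1=m_2$ and $i_1=i_2$. Together with $tm_1-i_1=t'm_2-i_2$, this implies $t=t'$, a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Center $P$ and $Q$, and apply Proposition \ref{prop:id} and Theorem \ref{thm:alg}. If $d=0$, then $f_Q=f_P$. If $s=0$, then $f_Q(z)=f_P(-z)$. Since the covariance matrices agree, (i) holds in both cases.

Otherwise, the four series vanish on a subspace $V$ of codimension at most two. If $P$ is centrally symmetric, then $s+d=0$ and the codimension is at most one. On $V$, the series $f_P$ and $f_Q$ are zero if $N\ge4$, and equal the deleted quartic form if $N=3$.

For $z\in V$, the variable $z^\T\xi^1$ thus has only finitely many nonzero cumulants, under $P$ and under $Q$. Its moment series converges everywhere, so its characteristic function is the exponential of a polynomial. By Marcinkiewicz's theorem \cite{Ma}, such a polynomial has degree at most two. This proves (ii).\qed

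\subsection{Proof of Theorem \ref{thm:conv}}

Suppose that the assertion fails. Then there are $\varepsilon>0$, $\lambda_j\to0$ and $Q_j\in\mathscr K$ such that one of the two Kantorovich distances tends to zero, while $\dd_2(P',Q_j)>\varepsilon$ for all $P'\simeq P$. Along a subsequence, $Q_j$ converges weakly to some $Q$. A Skorokhod coupling and the uniform exponential moment bound give $\dd_2(Q_j,Q)\to0$. Moreover, $\Law_{Q_j}(\Sig)\to\Law_Q(\Sig)$ weakly. By Corollary \ref{cor:rigid}, we obtain a contradiction once \eqref{eq:same} is proved.

For the first distance, this is immediate. For the second, Kantorovich duality provides couplings $(S_j,S_j')$ of the two estimators with $\E\|S_j-S_j'\|\to0$. The optimality condition for $\widehat S_N$ shows that every entry of $\widehat S_N^{-1}-\Sig$ has modulus at most $\lambda$. Hence $S_j^{-1}$ and $(S_j')^{-1}$ converge in distribution to $\Law_P(\Sig)$ and $\Law_Q(\Sig)$. In particular, they are tight, and
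\[
 S_j^{-1}-(S_j')^{-1}=S_j^{-1}(S_j'-S_j)(S_j')^{-1}\to0
\]
in probability. The two limits therefore coincide.\qed

\subsection{Proof of Proposition \ref{prop:twin}}

We first construct a scalar pair. The seminorm $R(x):=\big(\frac N{N-1}\sum_l(x_l-\bar x)^2\big)^{1/2}$ on $\R^N$ equals one on the coordinate vectors, so $R(x)\le\sum_l|x_l|$. For a measure $\alpha$ on $\R$, set $\|\alpha\|_*:=\int e^{|x|}\,|\alpha|(dx)$ and
\[
 B(\alpha):=\frac1N\sum_{j=2}^N\binom Nj\big(\alpha^{\otimes j}\otimes\delta_0^{\otimes(N-j)}\big)\circ R^{-1},
\]
where $\delta_x$ now denotes a Dirac measure. On the ball $\|\alpha\|_*\le2\eta\le1$, we have
\[
 \|B(\alpha)\|_*\le C_N\eta^2,\qquad\|B(\alpha)-B(\alpha')\|_*\le C_N\eta\|\alpha-\alpha'\|_* .
\]
Let $\alpha^\circ$ be the average of $\alpha$ and its reflection at zero, and let $\pi:=\eta e^{-1}\delta_1$. For small $\eta$, the map
\[
 (\alpha,\beta)\mapsto\big(\pi+B(\beta),\ \pi+B(\alpha^\circ)\big)
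\]
is a contraction on the set of pairs of nonnegative measures on $[0,\infty)$ in this ball. At its fixed point, the images under $R$ of $(\delta_0+\alpha^\circ)^{\otimes N}$ and $(\delta_0+\beta)^{\otimes N}$ both equal
\[
 \delta_0+N\big(\pi+B(\beta)+B(\alpha^\circ)\big).
\]
In particular, $\delta_0+\alpha^\circ$ and $\delta_0+\beta$ have the same mass. Their normalizations $P_1$ and $Q_1$ give the same distribution of the sample variance.

For small $\eta$, both have mass greater than $\max\{1/2,1-\varepsilon\}$ at zero. The measure $P_1$ is symmetric. The measure $Q_1$ is not symmetric about any point, because it is nondegenerate and has more than half of its mass at the left end of its support.

Fix a unit vector $v$. Let $P$ and $Q$ be the distributions of $\Gamma+Uv$, where $\Gamma\sim{\rm N}_{0,\Sigma}$ is independent of $U$, and $U\sim P_1$ or $U\sim Q_1$, respectively. The Gaussian data matrix is invariant in distribution under orthogonal maps of $\R^N$ that fix $(1,\dots,1)$. So the conditional distribution of $\Sig$ given $U^1,\dots,U^N$ depends only on $R(U^1,\dots,U^N)$, and \eqref{eq:same} follows. Finally, the Gaussian characteristic function has no zeros, so central symmetry of $Q$ would imply that of $Q_1$.\qed

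\end{document}
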